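# The minimax relative regret risk of classification under inverse sampling with unknown prior probabilities

Claude

*Autonomous unpublished manuscript*

Consider $g\ge2$ populations $\Omega_1,\dots,\Omega_g$ occurring with positive prior probabilities $\pi=(\pi_1,\dots,\pi_g)$. The feature vector $X$ of a member of $\Omega_i$ has density $p_i(x)$ on a space $\chi$. Having observed $X$, we take a decision $a$ from a finite set $D$ and pay $C(i,a)\in[0,\infty)$ if the individual came from $\Omega_i$. In ordinary classification $D=\{1,\dots,g\}$, but $D$ may also contain refusals or sets of labels. A rule $d:\chi\to D$ has risk
$$R(d)=\sum_{i=1}^g\pi_i\int_\chi C(i,d(x))\,p_i(x)\,dx .$$
The plug-in rule with weights $u=(u_1,\dots,u_g)$ is
$$d_u(x)=\arg\min_{a\in D}\sum_{i=1}^g u_i\,C(i,a)\,p_i(x),$$
ties being broken by a fixed order on $D$. The Bayes rule is $d_\pi$, and $R_B$ denotes its risk. We call the densities, the set $D$ and the costs together a *problem*. Only problems with $R_B>0$ are considered; this condition does not depend on $\pi$.

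The training sample consists of individuals of known origin, drawn independently from the mixture. Let $M_i$ of them come from $\Omega_i$. Under mixture sampling (MS) the total size is fixed. Under inverse sampling with quotas $k_1,\dots,k_g\ge1$, drawing stops as soon as $M_i\ge k_i$ for every $i$. For $g=2$ this is the double inverse sampling (DIS) scheme. The expected regret risk of a sample-based rule $\hat d$ is
$$\mathrm{ERR}=E\,R(\hat d)-R_B .$$

Dučinskas [1] expanded ERR under DIS for known priors and unknown parameters of the densities. A natural reason for sampling to quotas, however, is that one does not know how rare a population is. We therefore take $\pi$ to be unknown and the densities to be known. Estimated densities are treated at the end. Since $R_B$ can be very small when a population is rare, we measure ERR in units of $R_B$ and define the *minimax relative regret*
$$\rho=\sup_{\text{problems}}\ \inf_{\hat d}\ \sup_\pi\ \frac{\mathrm{ERR}}{R_B}. \tag{1}$$
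The rule $\hat d$ may be randomized and may depend on the problem. For equal quotas $k$ we write $\rho(g,k)$.

Our question is what guarantee (1) the quotas provide. Under MS of any size $\rho=\infty$. Under DIS we find $\rho$ exactly for all $k_1,k_2$. For equal quotas the same constant holds for any number of populations, provided the cost of an error depends only on the true population. For equal quotas and general costs we find $\rho(g,k)$ up to a factor $1+o(1)$ as $g\to\infty$, uniformly in $k$. This value is attained by adding $\sqrt{\log g}$ to each count. For fixed $k\ge2$ it is not attained by the maximum likelihood estimate (MLE) of $\pi$.

The earlier regret bounds for unknown priors that we know of, beginning with compound decision theory (see [2]), are additive. The closest are those of Jiao, Zhang and Nowak [3]. For two populations, unit costs and MS of size $n$, they prove that the MLE gives $\mathrm{ERR}\le\frac12n^{-1/2}$ and that this order is minimax. Their faster rates require a margin condition and priors bounded away from zero. The use of inverse sampling for relative accuracy of *estimation* goes back to Haldane [4]; Mendo [5] treats odds and log odds.

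Two of our constants have appeared in other settings. For $g=2$ and equal quotas we obtain the constant of Cover and Hart [6] and Devroye [7] for the $(2k-1)$-nearest neighbour rule, and our rule is an analogue of the one in [8]. There the constant describes a particular rule, whereas here it is a minimax value. Next, the theorem of Gupta, Pittu, Svensson and Yuan [9] on explainable clustering can be read as the bound $1+\frac12+\dots+\frac1{|D|-1}$ for $k=1$ and costs taking the values 0 and 1. The lower bound in our Theorem 3 uses the tight example discussed there. Our upper bound holds for arbitrary costs and does not depend on $|D|$. We also use the Poisson embedding of urn schemes (see [10]) and the reduction of two-state problems to threshold problems (see [11]).

We now fix the notation. Attach independent standard exponential waiting times to the successive draws; the statistician can generate these. The numbers $N_i(t)$ of draws from $\Omega_i$ up to time $t$ are then independent Poisson processes with rates $\pi_i$. Let $T_i$ be the time at which the $i$-th quota is filled, let $T=\max_iT_i$, and let $J$ be the index of the quota filled last. Then $M_i=N_i(T)$, and
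$$\xi_i=\pi_iT_i\qquad(i=1,\dots,g)$$
are independent standard gamma variables with shapes $k_i$. The likelihood of $\pi$ given the labels, features and times is proportional to $\prod_i\pi_i^{M_i}$.

For fixed $x$ consider the vectors $\ell^a=(C(i,a)p_i(x))_{i\le g}$, $a\in D$. Put
$$\varphi(u)=\min_a\langle u,\ell^a\rangle,$$
and let $\ell(u)$ be the minimizing vector chosen by $d_u$. If random weights $u$ satisfy
$$E\langle\pi,\ell(u)\rangle\le(1+\gamma)\varphi(\pi) \tag{2}$$
at every $x$, then integration gives $\mathrm{ERR}\le\gamma R_B$. All our upper bounds are proved in the form (2). The unit vectors are denoted by $e_i$.

For $g=2$ and $c>0$ define
$$F_1(c)=\sup_{y>1}\,(y-1)P(\xi_1>cy\xi_2),\qquad F_2(c)=\sup_{y>1}\,(y-1)P(c\xi_2>y\xi_1).$$

**THEOREM 1.** *Let DIS be used with quotas $k_1,k_2\ge1$. The equation $F_1(c)=F_2(c)$ has a unique root $c_0$, and*
$$\rho=\gamma(k_1,k_2):=F_1(c_0).$$
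*The weights $u=(c_0/T_1,\,1/T_2)$ give $\mathrm{ERR}\le\gamma(k_1,k_2)R_B$ for all problems and all priors.*

For equal quotas $c_0=1$. In terms of the incomplete beta function,
$$\gamma(k,k)=\sup_{0<z<1/2}\frac{1-2z}{z}\,I_z(k;k).$$
Thus $\gamma(1,1)=1$ and $\gamma(2,2)=(7\sqrt7-10)/27=0.315\ldots$ For large $k$ the value is approximately $0.24/\sqrt k$ (see [7]).

*Proof.* Write $F_1(c)=\sup_{z>0}(z/c-1)^+P(\xi_1>z\xi_2)$. The density of $\xi_2$ is at most 1, so $P(\xi_1>z\xi_2)\le k_1/z$ and $0<F_1(c)\le k_1/c$. Being also convex in $1/c$, the function $F_1$ decreases continuously and strictly from $\infty$ to 0. In the same way $F_2$ increases from 0 to $\infty$. Hence $c_0$ exists and is unique. Put $\gamma=F_1(c_0)$.

To prove (2), let $r_1<\dots<r_m$ be the break points of the concave piecewise linear function $r\mapsto\varphi(r,1)$ on $(0,\infty)$. When $r=u_1/u_2$ passes $r_n$, the first coordinate of $\ell(u)$ falls by some $\alpha_n>0$ and the second rises by $\alpha_nr_n$. Therefore, for $r$ different from the break points,
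$$\langle\pi,\ell(u)\rangle=K+\sum_n\alpha_n\big[\pi_1\mathbf 1\{r<r_n\}+\pi_2r_n\mathbf 1\{r>r_n\}\big],$$
$$\varphi(\pi)=K+\sum_n\alpha_n\min(\pi_1,\pi_2r_n),$$
where $K\ge0$ does not depend on $u$. For our weights $r=c_0\pi_1\xi_2/(\pi_2\xi_1)$. If $\pi_1=y\pi_2r_n$ with $y\ge1$, the $n$-th bracket has expectation
$$\pi_2r_n\big[1+(y-1)P(\xi_1>c_0y\xi_2)\big]\le(1+\gamma)\pi_2r_n .$$
If $\pi_2r_n=y\pi_1$ with $y>1$, its expectation is $\pi_1[1+(y-1)P(c_0\xi_2>y\xi_1)]\le(1+\gamma)\pi_1$. This proves (2).

For the lower bound take $p_1=p_2$, $D=\{1,2\}$, $C(1,2)=1$, $C(2,1)=c_0$ and $C(i,i)=0$. Our rule then takes decision 1 exactly when $T_1<T_2$. Let $\pi'$ and $\pi''$ have odds $\pi_1'/\pi_2'=c_0y'$ and $\pi_1''/\pi_2''=c_0/y''$, where $y',y''>1$. At these two priors the relative regret of any rule is $y'-1$, respectively $y''-1$, times the probability of the non-Bayes decision. Given $\gamma'<\gamma$, the definitions of $F_1$ and $F_2$ allow us to choose $y',y''$ so that our rule has relative regret above $\gamma'$ at both.

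The likelihood ratio of $\pi'$ to $\pi''$ increases in $M_1$ and decreases in $M_2$. On $\{T_1<T_2\}$ we have $M_1\ge k_1$ and $M_2=k_2$, while on $\{T_1>T_2\}$ we have $M_1=k_1$ and $M_2\ge k_2$. So our rule is a likelihood ratio test, with threshold equal to the ratio at $(k_1,k_2)$. By the Neyman–Pearson lemma no rule has both error probabilities smaller. Hence $\rho\ge\gamma'$. ∎

**THEOREM 2.** *Let $g\ge2$, let all quotas equal $k$, and restrict (1) to problems with $D=\{1,\dots,g\}$ and $C(i,a)=c_i\mathbf 1\{a\ne i\}$. Then the minimax relative regret is $\gamma(k,k)$, whatever $g$ is. It is attained by the weights $u_i=1/T_i$.*

*Proof.* Fix $x$, put $q_i=\pi_ic_ip_i(x)$, and suppose that $q_1$ is the largest of these numbers. Then $\varphi(\pi)=\sum_{i\ge2}q_i$. The rule maximizes $q_i/\xi_i$, so
$$E\langle\pi,\ell(u)\rangle-\varphi(\pi)\le\sum_{i\ge2}(q_1-q_i)P(q_1\xi_i\le q_i\xi_1)\le\gamma(k,k)\sum_{i\ge2}q_i .$$

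For $g=2$ the lower bound was proved above. For $g>2$ take all $c_i=1$ and $p_1=p_2$, and let $p_2,\dots,p_g$ have disjoint supports. Consider the two priors with $\pi_1+\pi_2=\varepsilon$, $\pi_1/\pi_2=y^{\pm1}$ and equal remaining coordinates. The relative regret is at least $y-1$ times the probability that the rule, at a point drawn from $p_1$, fails to name the more frequent of $\Omega_1,\Omega_2$.

The average of these two probabilities is minimized by naming the population with the larger count, with ties broken in favour of the smaller $T_i$. On the event $\{J\le2\}$ this test names the population with the smaller $T_i$. The probability of that event tends to 1 as $\varepsilon\to0$, so the minimal average tends to $P(y\xi_1<\xi_2)$. It remains to take the supremum over $y>1$. ∎

For general costs the answer depends on $g$. In Theorems 3 and 4 and in the lemmas, all quotas equal $k$. Put
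$$\Theta(g,k)=\sup_{y>1}\,(y-1)\,P\Big(y\xi_1<\max_{2\le i\le g}\xi_i\Big),\qquad b_k=\sup_{s>0}\frac{P(\xi_1\le s)}{s}.$$
Theorem 1 shows that $\rho(2,k)=\Theta(2,k)$. Let $f(z)=z-1-\log z$, and define $\lambda=\lambda(g,k)>1$ by
$$kf(\lambda)=\log g .$$
For $\beta\ge0$ let $\rho_\beta(g,k)$ be the supremum of $\mathrm{ERR}/R_B$, over all problems and priors, for the weights $u_i=M_i+\beta$. Clearly $\rho\le\rho_\beta$. The value $\beta=0$ corresponds to the MLE.

**THEOREM 3.** *(a) For all $g\ge2$ and $k\ge1$ we have $\Theta(g,k)\le\rho(g,k)<\infty$. The lower bound is already forced by a problem with $D=\{1,\dots,g\}$ and $C(i,i)=0$.*

*(b) Let $\beta=\sqrt{\log g}$. Then, as $g\to\infty$, uniformly in $k\ge1$,*
$$\rho(g,k)\sim\rho_\beta(g,k)\sim\Theta(g,k).$$

*(c) If $g\to\infty$ and $k$ is fixed, then $\rho(g,k)\sim b_k\log g$. If $g\to\infty$ and $k\to\infty$, at any relative speed, then $\rho(g,k)\sim\lambda-1$.*

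**THEOREM 4.** *If $k$ is fixed and $g\to\infty$, then $\rho_0(g,k)\sim k^{-1}\log g$. Consequently $\rho_0/\rho\to1/(kb_k)$, which equals 1 for $k=1$ and exceeds 1 for every $k\ge2$.*

For $k=2$ the limit is $1.67\ldots$

The upper bounds rest on three lemmas. In all of them
$$u_i=M_i+\beta,\qquad 0\le\beta\le\log g/\log\lambda . \tag{3}$$
Let $\tilde N_i(s)=N_i(s/\pi_i)$, a Poisson process of unit rate. For $z>1$ the process
$$\exp\{(1-1/z)s-\tilde N_i(s)\log z\} \tag{4}$$
is a positive martingale with mean 1. The probability that it ever exceeds $e^v$ is therefore at most $e^{-v}$.

Put $\ell^*=\ell(\pi)$. Since $\langle u,\ell(u)\rangle\le\langle u,\ell^*\rangle$, we have
$$\langle\pi,\ell(u)\rangle\le\langle u,\ell^*\rangle\max_i\frac{\pi_i}{u_i}=\sum_j\pi_j\ell_j^*\max(1,Q_j),\qquad Q_j=\frac{u_j}{\pi_j}\max_{i\ne j}\frac{\pi_i}{u_i}. \tag{5}$$
The coefficients $\pi_j\ell^*_j$ are nonnegative and sum to $\varphi(\pi)$.

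**LEMMA 1.** *There are random variables $0<\Lambda_j\le\Lambda$, with $\Lambda_j$ determined by the processes $N_i$, $i\ne j$, such that*
$$E\Lambda\le\lambda+\frac{\lambda-1}{\log g},\qquad \|\Lambda\|_2\le4\lambda,\qquad \frac{\pi_iT}{u_i}\le\frac{k\Lambda}{k+\beta}\quad\text{for all } i .$$
*For $i\ne j$ the last inequality also holds with $\Lambda_j$ in place of $\Lambda$.*

*Proof.* Let $V_i$ be the supremum of the exponent in (4) for $z=\lambda$. Put
$$\zeta=(\max_iV_i-\log g)^+,\qquad \Lambda=\lambda+\frac{\lambda\zeta}{k(\lambda-1)} .$$
Define $\Lambda_j$ in the same way with $V_j$ omitted. The union bound gives $P(\zeta>v)\le e^{-v}$. By convexity $\log g=kf(\lambda)\le k(\lambda-1)^2/\lambda$, so $\Lambda\le\lambda+\zeta(\lambda-1)/\log g$. The two moment bounds follow.

Put $\nu=\lambda\log\lambda/(\lambda-1)$. Since $\log g+k\log\lambda=k(\lambda-1)$, the inequality $V_i\le\log g+\zeta$ says that
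$$s\le k\Lambda+\nu(\tilde N_i(s)-k)\quad\text{for all } s\ge0 .$$
The same identity and (3) give $\nu(k+\beta)\le k\lambda\le k\Lambda$. Taking $s=\pi_iT$ and using $M_i\ge k$, we obtain $\pi_iT\le k\Lambda(M_i+\beta)/(k+\beta)$. The argument for $\Lambda_j$ is identical. ∎

Since $(M_j+\beta)/(k+\beta)\le M_j/k$, Lemma 1 yields
$$\max(1,Q_j)\le\frac{\Lambda M_j}{\pi_jT},\qquad Q_j\le\frac{k\Lambda_j}{k+\beta}\cdot\frac{M_j+\beta}{\pi_jT}\le\frac{\Lambda_jM_j}{\pi_jT}. \tag{6}$$

**LEMMA 2.** *There is an absolute constant $K_0$ such that, for $k\ge3$,*
$$\rho_\beta(g,k)\le(\lambda-1)\Big(1+\frac1{\log g}\Big)+\frac{K_0\lambda}{\sqrt k}.$$

*Proof.* Let $\sigma_m$ be the $m$-th arrival time of $\tilde N_j$. Then $M_j/(\pi_jT)\le1+Y$, where $Y=\sup_{m\ge k}(m/\sigma_m-1)^+$. The averages $\sigma_m/m$ form a reversed martingale, and $z\mapsto(1/z-1)^+$ is convex. Doob's inequality therefore gives
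$$EY^2\le4E(k/\sigma_k-1)^2=\frac{4(k+2)}{(k-1)(k-2)} .$$
By (6), $E\max(1,Q_j)\le E\Lambda+\|\Lambda\|_2\|Y\|_2$. Now apply (5) and Lemma 1. ∎

For fixed $k$ this argument does not give the right constant. The next proof shows that, up to small errors, only values of $T$ in one narrow window contribute.

**LEMMA 3.** *For all $k\ge1$, $A\ge2$ and $\eta>0$,*
$$\rho_\beta(g,k)\le(1+\eta)\,\frac{1+\beta b_k}{k+\beta}\,k\lambda\Big(1+\frac1{\log g}\Big)+K_1e^{-A/2}\lambda+K_2(1+\beta), \tag{7}$$
*where $K_1$ depends only on $k$, and $K_2$ only on $k,A,\eta$.*

*Proof.* Number the populations so that $\pi_1$ is the smallest prior. Put
$$t_0=\min\Big\{t\ge0:\ \sum_ie^{-\pi_it}\le A\Big\},\qquad t_1=(1+\eta)t_0 .$$
Choose $w>1$, depending only on $\eta$, with
$$\kappa:=1-\frac{1+\log w}{w}>\frac1{1+\eta}.$$
For $k\ge2$ let $G$ be the empty event. For $k=1$ let
$$G=\{J=1,\ \ \pi_iT\le wM_i\ \text{ for all } i\ne1\}.$$
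By (5),
$$E\langle\pi,\ell(u)\rangle-\varphi(\pi)\le E[\langle\pi,\ell(u)\rangle;G]+\varphi(\pi)\max_jE[Q_j;G^c]. \tag{8}$$

Fix $j$ and put $T'=\max_{i\ne j}T_i$. Let $E_j$ denote conditional expectation given the processes $N_i$, $i\ne j$, and let $h\ge0$ be any function of time determined by them. If $J\ne j$, then $T=T'$ and $M_j=N_j(T')$. If $J=j$, then $M_j=k$ and $T=T_j$, and $T_j$ has density $\pi_jP(N_j(t)=k-1)$. Hence
$$\begin{aligned}E_j\big[M_jh(T)/\pi_j;\ J\ne j\big]&\le T'h(T'),\\ E_j\big[M_jh(T)/\pi_j;\ J=j\big]&=k\int_{T'}^\infty P(N_j(t)=k-1)\,h(t)\,dt .\end{aligned} \tag{9}$$
We estimate $E[Q_j;G^c]$ on three ranges of $T$, and then treat $G$. The first two ranges are empty if $t_0=0$.

*Step 1: $T\le t_0$.* By (6) and (9) with $h(t)=\Lambda_jt^{-1}\mathbf 1\{t\le t_0\}$,
$$E_j[Q_j;T\le t_0]\le\Lambda_j\,\big(1+k\log(t_0/T')\big)\,\mathbf 1\{T'\le t_0\}.$$
We have $P(T'\le t)\le B(t):=\prod_{i\ne j}(1-e^{-\pi_it})$. For $0<t\le t_0$ the sum $\sum_{i\ne j}e^{-\pi_it}$ is at least $A-1\ge1$. Therefore
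$$B(t_0)\le e^{1-A},\qquad \frac{B(t)}{B(t/2)}=\prod_{i\ne j}(1+e^{-\pi_it/2})\ge2 .$$
It follows that $P(T'\le2^{-n}t_0)\le e^{1-A}2^{-n}$ for $n=0,1,\dots$ By the Cauchy–Schwarz inequality,
$$E[Q_j;T\le t_0]\le4\lambda\Big(e^{1-A}\sum_{n\ge0}2^{-n}\big(1+k(n+1)\log2\big)^2\Big)^{1/2}=K_1e^{-A/2}\lambda .$$

*Step 2: $t_0<T\le t_1$.* Here $k\le M_j\le N_j(t_1)$. By the definition of $b_k$,
$$E\big[(N_j(t_1)+\beta)\mathbf 1\{N_j(t_1)\ge k\}\big]\le\pi_jt_1(1+\beta b_k).$$
Since $\Lambda_j$ is independent of $N_j$, (6) gives
$$E[Q_j;\,t_0<T\le t_1]\le(1+\eta)\frac{1+\beta b_k}{k+\beta}\,kE\Lambda .$$
This is at most the first term of (7).

*Step 3: $T>t_1$, outside $G$.* Let $L_i=\sup\{s\ge0:\tilde N_i(s)\le s/w\}$. When $\tilde N_i(s)\le s/w$, the martingale (4) with $z=w$ is at least $e^{\kappa s}$. Thus $P(L_i>s)\le e^{-\kappa s}$, and
$$E[L_i;L_i>s]\le(s+1/\kappa)e^{-\kappa s}\le K_\eta e^{-s/(1+\eta)}$$
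with $K_\eta$ depending only on $\eta$. Put
$$Z=\sum_{i\ne j}L_i\mathbf 1\{L_i>\pi_it_1\},\qquad h(t)=\sum_{i\ne j}\pi_i\mathbf 1\{\pi_it_1<\pi_it\le L_i\}.$$
Then $EZ\le K_\eta\sum_ie^{-\pi_it_0}\le K_\eta A$. Also $th(t)\le Z$ and $\int_0^\infty h(t)\,dt\le Z$. By (9),
$$E[M_jh(T)/\pi_j]\le(1+k)K_\eta A. \tag{10}$$

Let $T>t_1$ and $i\ne j$. If $\pi_iT\le wM_i$, then $\pi_i/u_i\le w/T$. Otherwise $\pi_iT\le L_i$, so $\pi_i\le h(T)$; in this case both $\pi_i/u_i$ and $w/T$ are at most $h(T)$. Note also that $u_j\le(1+\beta)M_j$.

If some $i\ne j$ falls under the second case, we get $Q_j\le(1+\beta)M_jh(T)/\pi_j$, and (10) applies. If none does, then $Q_j\le(1+\beta)wM_j/(\pi_jT)$, and outside $G$ it is impossible that $k=1$ and $J=j=1$. In the remaining situations we bound the expectation of $M_j/(\pi_jT)$ by (9), applied to the function $1/t$. The event $J\ne j$ contributes at most 1. For $k\ge2$ the event $J=j$ contributes at most
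$$k\int_0^\infty P(N_j(t)=k-1)\,\frac{dt}t=\frac k{k-1}\le2 .$$
For $k=1$ and $j\ne1$ we have $T'\ge T_1$, so it contributes at most
$$\int_0^\infty e^{-\pi_jt}(1-e^{-\pi_1t})\,\frac{dt}t=\log\Big(1+\frac{\pi_1}{\pi_j}\Big)\le\log2 .$$
Altogether,
$$E[Q_j;\,T>t_1,\,G^c]\le(1+\beta)\big((1+k)K_\eta A+3w\big).$$

*Step 4: the event $G$.* Here $k=1$. Put $v=e_1+\beta(1,\dots,1)$ and $N^-(t)=(0,N_2(t),\dots,N_g(t))$. On $G$ we have $T=T_1$ and $u=v+N^-(T_1)$. Since $u_1\ge1$, we also have $\ell_1(u)\le\varphi(u)$. Hence
$$\langle\pi,\ell(u)\rangle\mathbf 1_G\le\pi_1\varphi\big(v+N^-(T_1)\big)+\frac w{T_1}\big\langle N^-(T_1),\,\ell(v+N^-(T_1))\big\rangle. \tag{11}$$
Let $\psi(t)=E\varphi(v+N^-(t))$. The definition of $\varphi$ gives $\varphi(m+e_i)-\varphi(m)\ge\ell_i(m+e_i)$ for every nonnegative vector $m$. Therefore
$$\psi'(t)\ge\sum_{i\ge2}\pi_iE\,\ell_i\big(v+N^-(t)+e_i\big)=\frac1t\,E\big\langle N^-(t),\,\ell(v+N^-(t))\big\rangle .$$
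The equality is the identity $\mu E\,H(N+1)=E\,NH(N)$ for a Poisson variable $N$ with mean $\mu$.

The time $T_1$ is exponential with rate $\pi_1$ and independent of $N^-$. Integration by parts gives $E\psi'(T_1)\le\pi_1E\psi(T_1)$. So the right side of (11) has expectation at most $(1+w)\pi_1E\psi(T_1)$. Finally, $\psi(t)\le\langle v,\ell^*\rangle+t\varphi(\pi)$, and $\pi_1\langle v,\ell^*\rangle\le(1+\beta)\varphi(\pi)$ because $\pi_1$ is the smallest prior. Consequently
$$E[\langle\pi,\ell(u)\rangle;G]\le(1+w)(2+\beta)\varphi(\pi).$$

Substituting the four estimates in (8) proves (7). ∎

*Proof of Theorem 3.* Lemma 3 with $\beta=0$ shows that $\rho$ is finite. For the lower bound let all densities coincide. Let $C(i,a)=1$ if $a\equiv i+1\pmod g$, and $C(i,a)=0$ otherwise. The decision $i+1$ then has risk $\pi_i$.

Fix $y>1$, and let $\pi^{(j)}$ be the prior under which every other population is $y$ times as frequent as $\Omega_j$. Under $\pi^{(j)}$ the relative regret is $y-1$ times the probability of not deciding $j+1$. As a function of $j$, the likelihood is proportional to $y^{-M_j}$. Since $M_J=k$ is a smallest count, the decision $J+1$ minimizes the average of these $g$ probabilities. For that decision each of them equals $P(y\xi_1<\max_{i\ge2}\xi_i)$. This proves (a).

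Now let $g\to\infty$ and $\beta=\sqrt{\log g}$. From $f(\lambda)\ge\lambda/2-1$ we get $\lambda\le2+2\log g$. So for large $g$, condition (3) holds for every $k$.

Suppose first that $k$ is fixed. Then $k\lambda\sim\log g$, $\beta\to\infty$ and $\beta=o(\log g)$. Divide (7) by $\log g$, let $g\to\infty$, and then let $A\to\infty$ and $\eta\to0$. This gives
$$\limsup\rho_\beta/\log g\le b_k .$$
Each $\xi_i$ is stochastically at least a standard exponential variable. Hence $\max_{i\ge2}\xi_i>(1-\varepsilon)\log g$ with probability tending to 1. The choice $y=(1-\varepsilon)s^{-1}\log g$ shows that
$$\liminf\Theta/\log g\ge(1-\varepsilon)P(\xi_1\le s)/s$$
for all $s>0$ and $0<\varepsilon<1$. Since $\Theta\le\rho\le\rho_\beta$, all three are equivalent to $b_k\log g$.

Suppose next that $k\to\infty$. Since $f(\lambda)\le(\lambda-1)^2/2$,
$$\delta:=\sqrt k\,\frac{\lambda-1}\lambda\ge\frac12\min\big(\sqrt k,\sqrt{2\log g}\big)\to\infty .$$
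Lemma 2 therefore gives $\rho_\beta\le(1+o(1))(\lambda-1)$.

For the opposite bound fix $0<\varepsilon<1/3$ and put $z_n=1+(1-n\varepsilon)(\lambda-1)$ for $n=1,2,3$. By the inequality $k!\le e\,k^{k+1/2}e^{-k}$, the density of $\xi_i/k$ at $z$ is at least $\sqrt k\,e^{-kf(z)}/(ez)$. By convexity $kf(z_1)\le(1-\varepsilon)\log g$. Integration over $[z_2,z_1]$ gives
$$P(\xi_i>kz_2)\ge e^{-1}\varepsilon\delta\,g^{-(1-\varepsilon)} .$$
Thus $\max_{i\ge2}\xi_i>kz_2$ with probability tending to 1. By Chebyshev's inequality $P(z_3\xi_1\ge kz_2)\le(\varepsilon\delta)^{-2}\to0$. The choice $y=z_3$ now gives
$$\Theta\ge(1-o(1))(1-3\varepsilon)(\lambda-1).$$
Hence $\Theta$, $\rho$ and $\rho_\beta$ are all equivalent to $\lambda-1$. This proves (c).

Every sequence of pairs $(g,k)$ with $g\to\infty$ has a subsequence along which $k$ is constant or tends to infinity. The two cases therefore also prove the uniform statement (b). ∎

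*Proof of Theorem 4.* The same passage to the limit in (7), with $\beta=0$, gives $\limsup\rho_0/\log g\le1/k$.

For the lower bound take equal priors, equal densities and $D=\{1,\dots,g\}$. Fix $\varepsilon>0$ and put $s=(1+\varepsilon)k/\log g$, which is less than 1 for large $g$. Let each decision $a\ge2$ have cost vector $e_{a-1}$, and let decision 1 have cost vector $\frac{s}{g-1}(0,1,\dots,1)$. Their risks are $1/g$ and $s/g$ respectively.

With probability $1-1/g$ we have $J\ne g$, and then the decision $J+1$ has estimated cost $M_J=k$. For every $\varepsilon'>0$, with probability tending to 1, $T=g\max_i\xi_i>(1-\varepsilon')g\log g$. The law of large numbers for $\sum_{i\ge2}N_i$ then shows that the estimated cost of decision 1, which is $\frac s{g-1}\sum_{i\ge2}M_i$, exceeds $k$ with probability tending to 1. Thus $\mathrm{ERR}/R_B=(1-o(1))(1/s-1)$. Letting $\varepsilon\to0$ gives the lower bound.

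Finally, $b_1=\sup_s(1-e^{-s})/s=1$. For $k\ge2$ the supremum defining $b_k$ is attained, and $P(\xi_1\le s)=P(\tilde N_1(s)\ge k)<s/k$ for every $s>0$. Hence $kb_k<1$. ∎

The last theorem shows that quotas cannot be dispensed with. It applies in particular to MS and to inverse sampling on a single population.

**THEOREM 5.** *Let sampling from the mixture be ended by an almost surely finite stopping rule that depends only on the labels and does not depend on the problem. Then (1) is finite if and only if the sample contains every population with probability one.*

*Proof.* If every population is always present, the sample contains the inverse sample with all quotas equal to 1, and Theorem 3(a) applies.

Otherwise sampling stops at some string $\omega$ of $n$ labels that omits a population, say $\Omega_1$. Consider priors with $\pi_1\le1/g$ and equal remaining coordinates. Under them $\omega$ has probability at least $g^{-n}$. Take equal densities and two decisions with cost vectors $Le_1$ and $e_2$, where $L>1$. If a rule takes the second decision on $\omega$ with positive probability, then $\mathrm{ERR}/R_B\to\infty$ as $\pi_1\to0$, because $R_B\le L\pi_1$. If it does not, its relative regret at equal priors is at least $g^{-n}(L-1)$. Since $L$ is arbitrary, $\rho=\infty$. ∎

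The upper bounds extend to unknown densities. Let $\hat p_i$ be density estimates, for example $p_i(x;\hat\theta_i)$ in the parametric setting of [1], computed from the first $k_i$ feature vectors of $\Omega_i$. They are independent of the labels and times, so (2) holds conditionally with $\hat p_i$ in place of $p_i$. Put $C_i^*=\max_aC(i,a)$. Replacing the densities by their estimates lowers the risk of any rule by at most $\sum_i\pi_iC_i^*\int(p_i-\hat p_i)^+dx$ and raises it by at most $\sum_i\pi_iC_i^*\int(\hat p_i-p_i)^+dx$. Hence each of our rules, with its constant $\gamma$ from (2), satisfies
$$\mathrm{ERR}\le\gamma R_B+(1+\gamma)\sum_i\pi_iC_i^*\,E\!\int_\chi|\hat p_i-p_i|\,dx .$$

For known densities, the theorems allow quotas to be chosen with no information about the priors. Suppose that $\mathrm{ERR}\le\varepsilon R_B$ is required. When the cost of an error depends only on the true population, the least common quota is the least $k$ with $\gamma(k,k)\le\varepsilon$, regardless of $g$. For general costs and fixed $\varepsilon$, Theorem 3(c) and the monotonicity of $\rho$ in $k$ show that it is
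$$(1+o(1))\,\frac{\log g}{\varepsilon-\log(1+\varepsilon)}\qquad(g\to\infty).$$
We do not know whether $\rho(g,k)=\Theta(g,k)$ holds exactly for finite $g\ge3$.

**REFERENCES**

[1] K. Dučinskas, *An asymptotic expansion of the expected regret risk of classification under double inverse sampling scheme*.

[2] J. F. Hannan and H. Robbins, Asymptotic solutions of the compound decision problem for two completely specified distributions, *Ann. Math. Statist.*, 26 (1955), 37–51.

[3] J. Jiao, L. Zhang and R. D. Nowak, Minimax-optimal bounds for detectors based on estimated prior probabilities, arXiv:1107.6027.

[4] J. B. S. Haldane, On a method of estimating frequencies, *Biometrika*, 33 (1945), 222–225.

[5] L. Mendo, Estimating odds and log odds with guaranteed accuracy, arXiv:2404.17705.

[6] T. M. Cover and P. E. Hart, Nearest neighbor pattern classification, *IEEE Trans. Inform. Theory*, 13 (1967), 21–27.

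[7] L. Devroye, On the asymptotic probability of error in nonparametric discrimination, *Ann. Statist.*, 9 (1981), 1320–1327.

[8] E. A. Patrick and F. P. Fischer, A generalized $k$-nearest neighbor rule, *Information and Control*, 16 (1970), 128–152.

[9] A. Gupta, M. R. Pittu, O. Svensson and R. Yuan, The price of explainability for clustering, arXiv:2304.09743.

[10] L. Holst, On birthday, collectors', occupancy and other classical urn problems, *Internat. Statist. Rev.*, 54 (1986), 15–27.

[11] M. J. Schervish, A general method for comparing probability assessors, *Ann. Statist.*, 17 (1989), 1856–1879.

**Summary.** Classification with known densities and unknown priors is studied when training data are drawn until every population fills a quota. The minimax ratio of the expected regret risk to the Bayes risk, in the worst case over densities and costs, is found exactly for two populations. For $g$ populations with a common quota it is found exactly when error costs depend only on the true population. For general costs it is found asymptotically as $g\to\infty$, uniformly in the quota. Additive smoothing of the counts attains this asymptotic value, while maximum likelihood does not for any fixed quota $k\ge2$.
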